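# Multiple-Prediction-Powered Inference with Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple-prediction-powered inference (MultiPPI) estimates the mean of a gold label by dividing a budget among subsets of $k-1$ autoraters. It is minimax optimal when the joint covariance is known, but learning that covariance can take as many gold labels as there are autoraters. We determine the price of learning it when partial correlations are nonnegative. With $N$ labels, the minimax ratio of mean-squared error to that of the oracle diverges for $N\ll\log k$, tends to exactly $5/4$ throughout $\log k\ll N\ll k$, and tends to $1$ for $N\gg k$. One procedure attains $5/4+\varepsilon$ for every cost structure and budget, with no sparsity or eigenvalue assumption. We also give conditions under which querying autoraters one at a time is exactly as good as optimizing over all subsets.

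## 1 Introduction

In model evaluation, autoraters are easy to multiply: each new prompt, model size or thinking budget gives another one. Trusted labels remain scarce. Labels are also needed to learn how to combine the autoraters, so it is unclear how large an ensemble a given labeled set can support.

Formally, let $X=(X_1,\dots,X_k)$ consist of a gold label $X_1$ and $k-1$ autorater scores. We have $N$ fully labeled samples and a budget $B$ for querying subsets of autoraters on fresh inputs. The target is $\theta^*=\mathbb E X_1$. Cowen-Breen et al. (2026) introduced MultiPPI for this problem and proved it minimax optimal when $\Sigma=\operatorname{Cov}(X)$ is known.

Two obstacles remain for large ensembles. Their finite-sample guarantees need $N\gtrsim k$ and deteriorate with the smallest eigenvalue of $\Sigma$. Their optimization also ranges over exponentially many subsets, and they leave open whether a linear-size family suffices.

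We address both obstacles for ensembles with nonnegative partial correlations. In this class the best combination of autoraters may be dense, and it cannot be estimated consistently from $o(k)$ labels. Nevertheless, the covariance *among the autoraters*, which involves no labels, determines a polynomial-size list of combinations. Whatever the gold label is, one of them comes arbitrarily close to a 25% excess in residual variance, or does better. The labels only have to select it.

The paper makes three contributions.

- We prove a **sharp $5/4$ law**. Order $\log k$ labels bring the error within $5/4+\varepsilon$ of the oracle, and no estimator improves on $5/4$ with $o(k)$ labels.
- We prove the **covering theorem** behind this law. It also works with an estimated autorater covariance, and extends to latent factors of arbitrary sign.
- We show that **singleton queries are exactly optimal** in this class under an explicit condition on additive costs, which includes equal costs.

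## 2 Related work

Prediction-powered inference is due to Angelopoulos et al. (2023). With known covariance, MultiPPI is closely related to the multilevel best linear unbiased estimator of Schaden and Ullmann (2020). Brawand et al. (2026) let queries depend on the input. The cost of estimating the covariance from pilot samples is studied by Xu et al. (2022) and Stanley et al. (2026). For Gaussian control variates with known means, least squares inflates the variance by $(N-2)/(N-k-1)$ (Lavenberg and Welch, 1981). Semi-supervised methods reach the oracle when $k>N$ if the regression can be estimated consistently, for example under sparsity (Zhang and Bradic, 2022).

For Gaussian laws, our sign condition is total positivity of order two (Karlin and Rinott, 1983; Lauritzen et al., 2019). Soloff et al. (2020) prove consistency in this class when $N\gg\log k$. Their loss averages over $k$ directions, so it does not control the single regression needed here. The closest result is that of Kelner et al. (2020), who use electrical networks to remove condition numbers in a class containing ours. Their excess prediction error, relative to the noise variance, is $O(\sqrt{d\log k/N})$ for a $d$-sparse regression. For dense regressions this is bounded only when $N\gtrsim k\log k$.

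Our proofs borrow several ideas. The construction of an envelope from a few vertices is a weighted form of the container method of Kleitman and Winston (1982). Its trimming step follows the principle of robust mean estimation under bounded covariance (Steinhardt et al., 2018). The rounding is the dependent rounding of Srinivasan (2001). Passing from a divergence bound to an estimation bound by differentiating in the noise level is similar to an argument of Reeves et al. (2019).

## 3 Preliminaries

Assume $\Sigma\succ0$. Let $R=\{2,\dots,k\}$, let $\Sigma_I$ be the principal submatrix on $I$, and write $\|\lambda\|^2=\lambda^\top\Sigma_R\lambda$. Throughout, $\operatorname{Var}(X_j\mid X_I)$ means the residual variance of *linear* regression. Let $w$ be the coefficient vector of $X_1$ on $X_R$, and put $\sigma^2=\operatorname{Var}(X_1\mid X_R)$. Then
$$\operatorname{Var}(X_1-\lambda^\top X_R)=\sigma^2+\|w-\lambda\|^2 .$$

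Fix a family $\mathcal I$ of nonempty subsets of $R$, with costs $c_I>0$. A *plan* $x$ consists of counts $n_I\ge0$ with $\sum_I c_In_I\le B$ and vectors $\lambda_I$ supported on $I$, with $\lambda_I=0$ if $n_I=0$. Put $\lambda=\sum_I\lambda_I$. The MultiPPI estimator of an integer plan averages $X_1-\lambda^\top X_R$ over the labeled samples. It then adds, for each $I$, the average of $\lambda_I^\top X_R$ over $n_I$ fresh queries. It is unbiased, with variance
$$F_w(x)=\frac{\sigma^2+\|w-\lambda\|^2}{N}+\sum_{I:n_I>0}\frac{\|\lambda_I\|^2}{n_I}.\tag{1}$$

Our benchmark is the minimum of (1) over plans with real counts:
$$\mathcal V_B=\frac{\sigma^2}{N}+\min_{n}w^\top Q(n)^{-1}w,\qquad Q(n)=N\Sigma_R^{-1}+\sum_{I\in\mathcal I}n_I\Sigma_I^\dagger .\tag{2}$$
Here $\Sigma_I^\dagger$ is $\Sigma_I^{-1}$ padded with zeros. With integer counts, (2) is the minimax risk for known $\Sigma$ (Cowen-Breen et al., 2026). Allowing real counts only strengthens the benchmark.

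### 3.1 Totally positive ensembles

We call $\Sigma$ **totally positive** if all off-diagonal entries of $\Sigma^{-1}$ are nonpositive. This is a condition on second moments, and $X$ need not be Gaussian. Examples include independent noisy readings of a common signal, linear Markov chains with positive correlations, and linear latent trees with positive correlations. The condition permits dense dependence and arbitrarily close duplicates.

## 4 MultiPPI with few labels

The block $\Sigma_R$ can be learned without labels, so we first treat it as known.

**Question 1.** *If only $\Sigma_R$ is known, how close can an estimator with $N$ labels come to $\mathcal V_B$?*

With no structural assumption, no bounded ratio is possible for $N<k$, even at unlimited budget (Appendix B.3). Under total positivity the problem reduces to a geometric one.

**Question 2.** *Given $\Sigma_R$, how well can a short list of directions approximate every possible $w$?*

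Proofs are in Appendix B. The letter $C$ without indices, and the notation $O(\cdot)$, refer to absolute constants.

### 4.1 The minimax price of the unknown covariance

Let $\mathcal I$ contain all nonempty subsets of $R$, and define
$$\mathcal R(N,k)=\sup_{\Sigma_R,\,c,\,B}\ \inf_{\hat\theta}\ \sup_P\ \frac{\mathbb E_P(\hat\theta-\theta^*)^2}{\mathcal V_B}.$$
Here $P$ ranges over Gaussian laws with totally positive covariance and autorater block $\Sigma_R$. The estimator must respect the budget. It may be nonlinear, biased and adaptive.

**Theorem 1 (The 5/4 law).** *Along any sequence of pairs $(N,k)$ with $k\ge2$,*
$$\mathcal R(N,k)\longrightarrow\begin{cases}\infty&\text{if }N/\log k\to0,\\[2pt] 5/4&\text{if }N/\log k\to\infty\text{ and }N/k\to0,\\[2pt] 1&\text{if }N/k\to\infty.\end{cases}$$
*Moreover, for all $N\ge1$ and $k\ge3$,*
$$\mathcal R(N,k)\ge\max\Big\{\tfrac18(k/25)^{1/N},\ \tfrac54-C\sqrt{1/N+N/k}\Big\}.\tag{3}$$

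Thus the worst-case price is constant over an exponentially wide range of labeled sample sizes. The upper bound comes from the answer to Question 2.

**Theorem 2 (Covering).** *Let $1/\eta\ge10$ be an integer. From a totally positive $\Sigma_R$ one can construct a list $\mathcal L\subset\mathbb R^R$ with*
$$\log|\mathcal L|\le C\eta^{-5}\log(k/\eta),$$
*in time polynomial in $k$ for fixed $\eta$, such that every totally positive $\Sigma$ with this autorater block satisfies*
$$\min_{\nu\in\mathcal L,\ \alpha\in\mathbb R}\|w-\alpha\nu\|^2\le(\tfrac14+C\eta)\,\sigma^2 .$$

The idea is to read $\Sigma^{-1}$ as an electrical network. Marginalizing out the gold label leaves a weighted clique among the autoraters, which is visible in $\Sigma_R^{-1}$ as a subgraph. There may be exponentially many such cliques, but polynomially many envelopes contain them all. In the simplest case, a clique filling a fraction $a$ of its envelope incurs error $a(1-a)\sigma^2\le\sigma^2/4$.

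### 4.2 An estimator attaining the bound

We assume only a bound on fourth moments:
$$\mathbb E\big(u^\top(X-\mathbb EX)\big)^4\le\kappa\,(u^\top\Sigma u)^2\quad\text{for all }u\in\mathbb R^k.\tag{4}$$

**Theorem 3 (Finite-sample guarantee).** *Let $\Sigma$ be totally positive, assume (4), and let $\varepsilon,\delta\in(0,1/2)$. Suppose*
$$N\ge C\kappa\,\varepsilon^{-8}\big(\log(k/\varepsilon)+1/\delta\big).$$
*For every family $\mathcal I$, all costs and every budget, the procedure below respects the budget and is unbiased conditionally on Steps 1–3. With probability at least $1-\delta$, its conditional mean-squared error is at most*
$$(\tfrac54+\varepsilon)\,\mathcal V_B .$$
*For Gaussian $X$, the same bound holds for the unconditional mean-squared error once $N\ge C\varepsilon^{-8}\log(k/\varepsilon)$.*

#### 4.2.1 Procedure

Take $1/\eta=\lceil C/\varepsilon\rceil$ and $m=\lfloor\eta N\rfloor$.

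1. Build $\mathcal L$ from $\Sigma_R$ as in Appendix A.
2. Pair up $2m$ labeled samples and form $Z^{(j)}=(X^{(2j-1)}-X^{(2j)})/\sqrt2$. Let $\hat w=\alpha\nu$ minimize $\sum_j(Z_1^{(j)}-\alpha\nu^\top Z_R^{(j)})^2$ over $\nu\in\mathcal L$ and $\alpha\in\mathbb R$.
3. Minimize (1) with $\hat w$ in place of $w$ and $N'=N-2m$ in place of $N$. The value of $\sigma^2$ is not needed. Round the plan as in Lemma 7.
4. Evaluate the rounded plan on the remaining $N'$ labels and fresh queries.

For fixed $\varepsilon$, Steps 1 and 2 take polynomial time. Step 3 is the usual convex MultiPPI program, of size polynomial in $k$ and $|\mathcal I|$.

#### 4.2.2 Weaker assumptions

The autorater covariance can be estimated, again without dependence on a condition number.

**Proposition 4.** *The high-probability conclusion of Theorem 3 holds with $\Sigma_R$ unknown, given $C\kappa(k/\varepsilon)^C/\delta$ additional samples of $X_R$.*

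If these samples cost at most $\varepsilon B$, they can be charged to the budget, because $\mathcal V_{(1-\varepsilon)B}\le\mathcal V_B/(1-\varepsilon)$. The procedure then needs no prior covariance information.

Total positivity also needs to hold only after some shared factors are removed.

**Proposition 5.** *Let $\Sigma=\Sigma^0+LL^\top$, where $\Sigma^0$ is totally positive and $L\in\mathbb R^{k\times r}$ is arbitrary. Suppose $\Sigma^0_R$ and the autorater rows $L_R$ are known. Then the high-probability conclusion of Theorem 3 holds with $r+\log(k/\varepsilon)$ in place of $\log(k/\varepsilon)$.*

### 4.3 Scalability

Cowen-Breen et al. (2026, Appendix D.4) observe that a family made of the singletons and the full sets performs nearly as well as all subsets. They ask for a guarantee. Write $\mathcal V_B^{\rm sing}$ and $\mathcal V_B^{\rm all}$ for (2) with singletons only and with all subsets, and let $\rho_{ij}=\operatorname{Corr}(X_i,X_j)$.

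**Theorem 6 (Optimality of singletons).** *Let $\Sigma$ be totally positive and $c_I=\sum_{i\in I}c_i$. Put $\omega=\max_{i,j\in R}\rho_{ij}^2c_i/c_j\ge1$. For all $N\ge1$ and $B\ge0$,*
$$\mathcal V^{\rm sing}_{\omega B}\le\mathcal V_B^{\rm all}.$$
*In particular, $\mathcal V_B^{\rm sing}=\mathcal V_B^{\rm all}$ whenever $\omega=1$, as is the case for equal costs.*

When $\omega=1$, the procedure run on singletons therefore comes within $5/4+\varepsilon$ of the oracle over all subsets. It does so in polynomial time and from $O_{\varepsilon,\delta,\kappa}(\log k)$ labels. Some condition on costs is necessary, as an example in Appendix B.5 shows.

## 5 Conclusion

For totally positive ensembles, $N$ labels support $e^{o(N)}$ autoraters at an asymptotic cost of at most 25% in mean-squared error. In the worst case this cost is unavoidable once $k\gg N$. Our results are theoretical. We have not optimized the dependence on $\varepsilon$, and the list in Appendix A is too large to enumerate in practice. How closely real autorater ensembles satisfy the sign condition, after removing a few factors, is an empirical question that we leave open.

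## A Detailed specification of the list

### A.1 Network form

A totally positive $\Sigma$ is the inverse of an M-matrix, so its entries are nonnegative. Put $d_j=\sum_{l\in R}\Sigma_{jl}$. For $j\in R$, this is positive and depends only on $\Sigma_R$. Also $d_1>0$ unless $w=0$, in which case Theorem 2 is trivial.

Replace each $X_j$ by $X_j/d_j$. Since $\Sigma^{-1}d=\mathbf 1_R$, the new precision matrix has nonnegative row sums. We call this the *network form*.

Add a ground vertex $0$ with $X_0=0$, and write $\bar I=I\cup\{0\}$. For distinct $j,l\in I\subseteq\{1,\dots,k\}$, define the conductance $C^I_{jl}=-(\Sigma_I^{-1})_{jl}$. Let $C^I_{j0}=C^I_{0j}$ be the $j$th row sum of $\Sigma_I^{-1}$, and put $C_j^I=\sum_{l\in\bar I\setminus j}C^I_{jl}$. We use three standard facts.

**(N1)** By the Schur complement formula, for distinct $i,l\in\bar I\setminus j$,
$$C^{I\setminus j}_{il}=C^I_{il}+C^I_{ij}C^I_{jl}/C^I_j .$$
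Hence all conductances are nonnegative, and they do not decrease when other vertices are deleted.

**(N2)** We have $C_j^I=1/\operatorname{Var}(X_j\mid X_{I\setminus j})$, and the coefficients of this regression are $C^I_{jl}/C^I_j$. With the ground coordinate included they form a probability vector, which we call the *regression vector*.

**(N3)** If $e\in\mathbb R^{\bar I}$ sums to zero, then
$$\operatorname{Var}(e^\top X_{\bar I})=\max\Big\{(e^\top f)^2:\ \sum_{\{j,l\}\subseteq\bar I}C^I_{jl}(f_j-f_l)^2\le1\Big\},$$
with the sum over pairs of distinct vertices. Indeed, after shifting $f$ so that $f_0=0$, the sum is $f_I^\top\Sigma_I^{-1}f_I$.

### A.2 The list

Put $M=1/\eta$, $\zeta=\eta^4$ and $T=2M/\zeta$. Let $\Gamma=\{0,\zeta/2,\zeta,\dots,M\}$. By convention $C^A_{jj}=+\infty$, and $v(G)=\sum_{j\in G}v_j$. Enumerate all of the following choices.

1. A set $A=\{2,\dots,t\}\cup H$, where $1\le t\le k$, $H\subseteq R$ and $|H|<M$.
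2. A probability vector $p$ on $\bar A$. It is either uniform or the regression vector of $X_i$ on $X_A$ for some $i\in R\setminus A$.
3. At most $T$ pairs $(i,\tau)\in\bar A\times(0,\infty)$. Let $\ell_j^{i,\tau}$ be the least $\ell\in\Gamma$ with $\ell p_j\ge\tau C^A_{ij}$, or $M$ if there is none. Put $v_j=p_j\min\ell_j^{i,\tau}$, where the minimum is over the chosen pairs and equals $M$ if there are none.
4. A number $\beta>0$. Put $G=\{j\in\bar A:\ \sum_{l\in\bar A}\min(v_jv_l,\beta C^A_{jl})\ge v_j/2\}$.

Whenever $v(G)>0$, form $\nu=v\mathbf 1_G/v(G)$, drop its ground coordinate, and return to the original units. The list $\mathcal L$ consists of the nonzero vectors so obtained, together with one coordinate vector so that it is nonempty.

There are at most $k^{M+2}$ choices of $(A,p)$. Each coordinate of $\ell^{i,\tau}$ is nondecreasing in $\tau$, so each $i$ yields at most $kT+1$ vectors. The sets $G$ are nested in $\beta$. All breakpoints are explicitly computable. This gives the size and time bounds in Theorem 2.

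## B Proofs

### B.1 Proof of Theorem 2

Work in network form. The unknown scale $d_1$ is absorbed by $\alpha$. For $A\subseteq R$, put $\phi(A)=\sigma^2/\operatorname{Var}(X_1\mid X_A)\le1$.

**Step 1: a known vector dominates the regression vector.** Start with $A=R$ and examine $j=k,k-1,\dots,2$ in turn. Delete $j$ if $\phi(A)-\phi(A\setminus j)\le\eta$. Otherwise keep it and place it in $H$. Stop as soon as $\phi(A)\le1-\eta$, or when every index has been examined.

For the final $A$, let $q$ be the regression vector of $X_1$ on $X_A$, and let $s^2=\operatorname{Var}(X_1\mid X_A)$. By construction,
$$s^2\le\sigma^2/(1-2\eta).\tag{5}$$

When $j$ is placed in $H$, the network on the current set $A\cup\{1\}$ satisfies
$$\eta<\phi(A)-\phi(A\setminus j)=\sigma^2C_{1j}^2/C_j\le\sigma^2C_{1j}.$$
By (N1), the inequality $\sigma^2C_{1j}>\eta$ persists under later deletions. In the final network, $\sum_{j\in\bar A}\sigma^2C_{1j}=\phi(A)\le1$. Hence $|H|<M$, and $A$ is one of the enumerated sets.

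We claim that some enumerated $p$ satisfies
$$q\le Mp\quad\text{coordinatewise}.\tag{6}$$
If $\phi(A)>1-\eta$, then $A=H$, so $|\bar A|\le M$ and the uniform vector works.

Otherwise, for $i\in R\setminus A$, let $h_i\ge0$ be the coefficient of $X_1$ in the regression of $X_i$ on $(X_1,X_A)$. The remaining coefficients are nonnegative. So the regression vector of $X_i$ on $X_A$ alone is at least $h_iq$.

The residual $X_1-q^\top X_{\bar A}$ has covariance $s^2$ with $X_1$, covariance $h_is^2$ with $X_i$ for $i\in R\setminus A$, and covariance zero with $X_A$. Its covariance with $X_1-w^\top X_R$ is $\sigma^2$. Therefore
$$\sum_{i\in R\setminus A}w_ih_i=1-\sigma^2/s^2\ge\eta .$$
Since $w\ge0$ and $\sum_iw_i\le1$, some $h_i$ is at least $\eta$. This proves (6).

**Step 2: a tight envelope.** From now on indices range over $\bar A$, and double sums are over ordered pairs. Put $W_{jl}=s^2C^A_{jl}$. Deleting vertex $1$ in (N1) gives
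$$W_{jl}\ge q_jq_l .\tag{7}$$

Start from $v=Mp\ge q$. Suppose some $i$ with $q_i>0$ satisfies $\sum_j(v_j-W_{ij}/q_i)_+>\zeta$. Take $\tau=s^2/q_i$ and replace each $v_j$ by $\min(v_j,\ell_j^{i,\tau}p_j)$.

By (6) and (7), this preserves $v\ge q$. Since $\ell_j^{i,\tau}p_j\le W_{ij}/q_i+\zeta p_j/2$, it lowers $\sum_jv_j$ by more than $\zeta/2$. The process therefore ends after at most $T$ updates. The resulting $v$ is enumerated, and it satisfies
$$v\ge q,\qquad\sum_jv_j\le M,\qquad\sum_{i,j}(q_iv_j-W_{ij})_+\le\zeta .\tag{8}$$

**Step 3: trimming.** Let $G$ be the set given by $\beta=s^2$, and put
$$G_0=\Big\{j:\ \sum_i\min(q_iv_j,W_{ij})\ge v_j/2\Big\}.$$
Since $q\le v$, we have $G_0\subseteq G$. Every $j\notin G_0$ has $\sum_i(q_iv_j-W_{ij})_+>v_j/2$. So (8) gives
$$q(G^c)\le v(G_0^c)\le2\zeta .\tag{9}$$

Fix any $f$ with
$$q^\top f=0,\qquad\sum_{j\ne l}W_{jl}(f_j-f_l)^2\le2 .\tag{10}$$
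By (7), $\sum_jq_jf_j^2=\frac12\sum_{j,l}q_jq_l(f_j-f_l)^2\le1$.

Multiply $f_j^2\le2(f_j-f_i)^2+2f_i^2$ by $\min(q_iv_j,W_{ij})$, and sum over all $i$ and over $j\in G_0$. This gives
$$\tfrac12\sum_{j\in G_0}v_jf_j^2\le4+2M,\qquad\text{so}\qquad\sum_{j\in G_0}v_jf_j^2\le12M .$$
For $j\in G$, (9) gives $\sum_{i\in G_0}\min(v_iv_j,W_{ij})\ge v_j/4$. Repeating the argument with these weights yields
$$\Lambda:=\sum_{j\in G}v_jf_j^2\le4\,(4+2M\cdot12M)\le112M^2 .\tag{11}$$

**Step 4: the constant $1/4$.** For $j,l\in G$, put
$$D_{jl}=|q_lv_j-q_jv_l|=v_jv_l|a_j-a_l|,$$
where $a_j=q_j/v_j\in[0,1]$ and $a_j=0$ if $v_j=0$. Two independent variables in $[0,1]$ with common distribution function $\Psi$ have mean absolute difference $2\int_0^1\Psi(1-\Psi)\le1/2$. Hence $\sum_{j,l\in G}D_{jl}\le v(G)^2/2$. By Cauchy–Schwarz and (10),
$$\sum_{j,l\in G}\min(D_{jl},W_{jl})\,|f_j-f_l|\le v(G).$$

Also $D_{jl}\le\max(q_lv_j,q_jv_l)\le v_jv_l$. So the terms $(D_{jl}-W_{jl})_+$ sum to at most $2\zeta$ by (8), and
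$$\sum_{j,l\in G}(D_{jl}-W_{jl})_+|f_j-f_l|\le\sqrt{2\zeta}\,\sqrt{2v(G)\Lambda}.$$

With $\nu=v\mathbf 1_G/v(G)$, we have the identity
$$\sum_{j,l\in G}(q_lv_j-q_jv_l)(f_j-f_l)=2v(G)\Big(q(G)\,\nu^\top f-\sum_{j\in G}q_jf_j\Big).$$
By (9) and (10), $|\sum_{j\in G}q_jf_j|=|\sum_{j\notin G}q_jf_j|\le\sqrt{2\zeta}$, and $v(G)\ge q(G)\ge1-2\zeta\ge1/2$. Combining these estimates with (11),
$$|(\nu-q)^\top f|=|\nu^\top f|\le\frac{\frac12+\sqrt{2\zeta\Lambda}+\sqrt{2\zeta}}{1-2\zeta}=\tfrac12+O(\eta).$$

Every $f$ can be shifted so that $q^\top f=0$. Thus (N3) gives $\operatorname{Var}((\nu-q)^\top X_{\bar A})\le(\frac14+O(\eta))s^2$. By orthogonality and (5),
$$\sigma^2+\|w-\nu\|^2=s^2+\operatorname{Var}\big((\nu-q)^\top X_{\bar A}\big)\le(\tfrac54+O(\eta))\sigma^2 .\qquad\blacksquare$$

### B.2 Proof of Theorem 3

In this section $F$ and $Q$ are defined with $N'$ labels. Let $V=\min_xF_w(x)$, so that $\sigma^2/N'\le V\le(N/N')\mathcal V_B$.

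**Lemma 7.** *Let $N'\ge9/\eta^2$. Given any $\hat w$, a minimizer of $F_{\hat w}$ can be rounded to an integer plan $\tilde x$ within budget such that*
$$F_w(\tilde x)\le(1+4\eta)(V+e^2),\qquad e^2=\|\hat w-w\|^2/N'.$$

*Proof.* Let $\hat x$ minimize $F_{\hat w}$, with counts $n$ and total weight $\hat\lambda$. The function $F_{\hat w}(x)-\|\lambda\|^2/N'$ is convex on the convex set of plans. Hence
$$F_{\hat w}(x)\ge F_{\hat w}(\hat x)+\|\lambda-\hat\lambda\|^2/N'.\tag{12}$$
Moreover,
$$F_w(x)-F_{\hat w}(x)=\text{const}+2(\hat w-w)^\top\Sigma_R\lambda/N'.\tag{13}$$
Apply both facts to a minimizer $x^*$ of $F_w$:
$$F_w(\hat x)-V\le\frac{2\|\hat w-w\|\,\|\hat\lambda-\lambda^*\|-\|\hat\lambda-\lambda^*\|^2}{N'}\le e^2.\tag{14}$$

We now round. While two counts are fractional, move them along the line that preserves total cost until one becomes an integer. Choose the direction at random so that the move has mean zero. The final vector $\xi$ has mean $n$ and at most one fractional entry. Each $\xi_I$ lies in $[\lfloor n_I\rfloor,\lceil n_I\rceil]$, so $\operatorname{Var}\xi_I\le n_I$.

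Put $y=Q(n)^{-1}\hat w$ and $\Delta=Q(\xi)-Q(n)$. The resolvent identity and $Q(\xi)^{-1}\preceq\Sigma_R/N'$ give
$$\hat w^\top Q(\xi)^{-1}\hat w\le\hat w^\top y-y^\top\Delta y+\|\Delta y\|^2/N'.$$
The moves are martingale increments involving two coordinates each, and $\|\Sigma_I^\dagger y\|^2=y^\top\Sigma_I^\dagger y$. Therefore
$$\mathbb E\|\Delta y\|^2\le2\sum_I\operatorname{Var}(\xi_I)\,y^\top\Sigma_I^\dagger y\le2\hat w^\top y .$$
By optimality of $n$, we always have $\hat w^\top Q(\xi)^{-1}\hat w\ge\hat w^\top y$. Markov's inequality then shows that it is at most $(1+4/N')\hat w^\top y$ with probability at least $1/2$. Repeat the rounding until this holds.

Round the last fractional count down. Since $\Sigma_I^\dagger\preceq\Sigma_R^{-1}$, this costs a factor of at most $1+1/N'$. Optimizing the weights for these counts gives a plan $\tilde x$ with $F_{\hat w}(\tilde x)\le(1+\eta^2)F_{\hat w}(\hat x)$.

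Finally, $F_{\hat w}(\hat x)\le F_{\hat w}(x^*)\le2(V+e^2)$. By (12) and (13),
$$F_w(\tilde x)-F_w(\hat x)\le2\eta^2(V+e^2)+2e\sqrt{2\eta^2(V+e^2)}\le4\eta(V+e^2).$$
Together with (14), this proves the lemma. $\blacksquare$

It remains to bound $\|\hat w-w\|$. We use the following form of Theorem 1.1 of Oliveira (2016). Take $m$ i.i.d. centered vectors in $\mathbb R^d$ with identity covariance, whose unit projections have fourth moment at most $\kappa'$. With probability at least $1-\delta'$, the least eigenvalue of their empirical second-moment matrix is at least
$$1-C\sqrt{\kappa'(d+\log(2/\delta'))/m}.$$

The $Z^{(j)}$ are centered, have covariance $\Sigma$, and satisfy (4) with $2\kappa$. For $\nu\in\mathcal L$, let $\gamma_\nu$ be the least empirical eigenvalue of the whitened pair $(Z_1,\nu^\top Z_R)$, and put $\gamma=\min_\nu\gamma_\nu$. Let $w^\circ=\alpha\nu$ be the vector supplied by Theorem 2. Let $U$ be the ratio of the empirical to the true second moment of $Z_1-w^{\circ\top}Z_R$. Since $\hat w$ minimizes the empirical loss,
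$$\sigma^2+\|\hat w-w\|^2\le\frac U\gamma\,(\tfrac54+O(\eta))\sigma^2 .\tag{15}$$

The hypothesis on $N$ ensures $m\ge C\kappa\eta^{-2}(\log|\mathcal L|+1/\delta)$. A union bound then gives $\gamma\ge1-\eta$ with probability at least $1-\delta/2$. Chebyshev's inequality gives $U\le1+\eta$ with the same probability. On both events,
$$e^2\le(\tfrac14+O(\eta))\sigma^2/N'\le(\tfrac14+O(\eta))V.$$
The data in Step 4 are independent of the plan. So the estimator is conditionally unbiased with variance $F_w(\tilde x)$, and Lemma 7 gives the first claim.

For Gaussian $X$, we have $\mathbb EU^2=1+2/m$. Also $1/\gamma_\nu$ is at most the trace of the inverse empirical matrix, whose two diagonal entries each have the law of $m/\chi^2_{m-1}$. Hence $\mathbb E\gamma_\nu^{-4}=O(1)$, and
$$\mathbb E\gamma^{-2}\le(1-\eta)^{-2}+C\sum_{\nu\in\mathcal L}\mathbb P(\gamma_\nu<1-\eta)^{1/2}=1+O(\eta).$$
Cauchy–Schwarz in (15) gives $\mathbb Ee^2\le(\frac14+O(\eta))V$. Taking expectations in Lemma 7 finishes the proof. $\blacksquare$

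### B.3 Proof of Theorem 1

Theorem 3 gives the upper bound in the middle regime. If $N/k\to\infty$, use unrestricted least squares in Step 2. Then $\mathbb E\|\hat w-w\|^2=\sigma^2(k-1)/(m-k)$, and Lemma 7 with arbitrarily small $\eta$ gives $\limsup\mathcal R\le1$.

In each lower bound we fix the entire law of $X_R$, with mean zero, so fresh queries carry no information. We use finitely many covariances and let $B\to\infty$, so that $\mathcal V_B\to\sigma^2/N$ for all of them. The Gaussian location problem gives $\mathcal R\ge1$. It remains to prove (3).

We need one identity. Let $g$ be a standard Gaussian vector and $z$ an independent standard Gaussian variable. For a unit vector $u$, let $\Pi_u$ be the likelihood ratio of the law of $(g,\rho u^\top g+\sqrt{1-\rho^2}\,z)$ to that of $(g,z)$. Mehler's expansion in Hermite polynomials gives
$$\mathbb E\,\Pi_u\Pi_{u'}=\sum_{j\ge0}(\rho^2u^\top u')^j=(1-\rho^2u^\top u')^{-1}.\tag{16}$$

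**The bound $\frac18(k/25)^{1/N}$.** Take $\Sigma_R=\mathrm{Id}$ and $X_1=\theta+\rho X_J+\sqrt{1-\rho^2}\,z$. The index $J$ is uniform in $R$ and common to all samples. Each such covariance is totally positive for $\rho\ge0$. Choose $\rho$ so that $(1-\rho^2)^{-N}=1+(k-1)/25$.

Compare this mixture with the model in which $X_1\sim\mathcal N(\theta,1)$ is independent of $X_R$. By (16), the $\chi^2$ divergence is $1/25$, so the total variation distance is at most $1/10$. In the independent model, every estimator satisfies
$$\sup_\theta\mathbb P\big(|\hat\theta-\theta|>1/(2\sqrt N)\big)\ge\mathbb P(|z|>1/2)>0.6 .$$
So some $(\theta,J)$ has risk at least $1/(8N)$. Dividing by $\sigma^2/N=(1-\rho^2)/N$ gives the bound.

**The bound $5/4$.** Take $\Sigma_R=\mathrm{Id}+\mathbf 1\mathbf 1^\top$, so that $\Sigma_R^{-1}=\mathrm{Id}-\mathbf 1\mathbf 1^\top/k$. Form $b=\lfloor(k-1)/2\rfloor$ disjoint pairs of autoraters, and choose one member of each pair independently and uniformly. Let $w_j=k^{-1/2}$ on the chosen members and $w_j=0$ elsewhere. Put $X_1=\theta+w^\top X_R+z$. The off-diagonal entries of $\Sigma^{-1}$ are $-w_j$ and $w_jw_l-1/k$. Thus $\Sigma$ is totally positive, and $\sigma^2=1$.

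The within-pair differences divided by $\sqrt2$ are independent standard Gaussians. They are independent of the pair sums and of any unpaired autorater. Subtract the known contribution of the pair sums from each label. The data reduce to an $N\times b$ standard Gaussian matrix $\mathbf G$ and the vector $\theta\mathbf 1+Y_1$, where
$$Y_t=\tau\mathbf Gu+\sqrt t\,\mathbf z,\qquad\tau^2=\frac b{2k}\in\Big[\frac14-\frac1{2k},\frac14\Big].$$
Here $u$ is uniform on $\{\pm b^{-1/2}\}^b$ and $\mathbf z\sim\mathcal N(0,\mathrm{Id}_N)$.

Let $\mathcal J_t(\mathbf G)$ be the Fisher information matrix, for translations, of the law of $Y_t$ given $\mathbf G$. Put $j_t=\mathbb E\operatorname{tr}\mathcal J_t(\mathbf G)$. Flipping the sign of a row of $\mathbf G$ preserves its law and negates the corresponding off-diagonal entries of $\mathcal J_t$. So the information about $\theta$ is $\mathbb E\,\mathbf 1^\top\mathcal J_1(\mathbf G)\mathbf 1=j_1$.

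The van Trees inequality bounds the Bayes risk below by the reciprocal of the sum of the model and prior informations (Gill and Levit, 1995). Widening the prior on $\theta$ shows that the worst-case risk is at least $1/j_1$.

To bound $j_1$, let $\mathcal D_t$ be the Kullback–Leibler divergence of the law of $(\mathbf G,Y_t)$ from the law in which $Y_t\sim\mathcal N(0,(t+\tau^2)\mathrm{Id})$ is independent of $\mathbf G$. For $t\ge1/2$ we have $\rho^2:=\tau^2/(t+\tau^2)\le1/3$. Let $u'$ be an independent copy of $u$. By Jensen's inequality, (16) and Hoeffding's lemma,
$$0\le\mathcal D_t\le\log\mathbb E(1-\rho^2u^\top u')^{-N}\le\log\mathbb E\,e^{N|u^\top u'|/2}\le\log2+\frac{N^2}{8b}.$$

Each coordinate of $Y_t$ has second moment $t+\tau^2$. So the conditional differential entropy is
$$\mathsf H(Y_t\mid\mathbf G)=\tfrac N2\log\big(2\pi e(t+\tau^2)\big)-\mathcal D_t .$$
By de Bruijn's identity, its derivative in $t$ is $j_t/2$. Adding independent noise cannot increase Fisher information, so $j_t$ is nonincreasing. Integrating over $[1-h,1]$ with $0<h\le1/2$ gives
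$$\frac{j_1}N\le\frac1h\log\frac{1+\tau^2}{1-h+\tau^2}+\frac{2\mathcal D_{1-h}}{hN}\le\frac1{1-h+\tau^2}+O\Big(\frac{1/N+N/k}{h}\Big).$$
Take $h=\sqrt{1/N+N/k}$. If $h>1/2$ the claim is trivial. Otherwise $N/j_1\ge5/4-O(h)$, which proves (3). $\blacksquare$

**Without total positivity.** Let $N<k$, let $X_R$ be standard Gaussian with known mean, and give $w$ a standard Gaussian prior. Given the design matrix $\mathbf X$, the labels are $\theta\mathbf 1$ plus Gaussian noise with covariance at least $\mathbf X\mathbf X^\top\succ0$. As $\sigma\to0$, the Bayes risk stays bounded away from zero, while the oracle risk $\sigma^2/N$ vanishes.

### B.4 Proofs of Propositions 4 and 5

**Proposition 4.** Put $\varepsilon'=(\eta/k)^{10}$, and estimate $\Sigma_R$ from paired differences of the additional samples. By (4), the expected squared Frobenius error after whitening is $O(\kappa k^2)$ divided by the sample size. So the relative spectral error is at most $\varepsilon'/10$ with probability at least $1-\delta/2$. On this event, a semidefinite feasibility problem in the precision matrix yields a totally positive $\Sigma'$ with
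$$(1-\varepsilon')\Sigma_R\preceq\Sigma'\preceq(1+\varepsilon')\Sigma_R .$$

Standardize so that $\Sigma'_{jj}=1$. Then $d_j\in[1/2,2k]$. Order the autoraters greedily, each time choosing the one with the largest $\Sigma'$-residual variance given its predecessors. These residual variances are nonincreasing. Use as the list the union of the lists for $\Sigma'_A$ over all nonempty prefixes $A$. We show that this union has the covering property of Theorem 2.

Work in the network form of the true $\Sigma$. Let $A$ be the shortest prefix with $s^2:=\operatorname{Var}(X_1\mid X_A)\le(1+\eta)\sigma^2$. If $A$ is empty, take $\alpha=0$. Otherwise, for the preceding prefix $A^-$, we have $\operatorname{Var}(w^\top X_R\mid X_{A^-})>\eta\sigma^2$. By convexity, some autorater also has residual variance above $\eta\sigma^2$ given $X_{A^-}$.

By the greedy order and the bounds on $d_j$, every member of $A$ therefore has residual variance at least $\eta\sigma^2/(64k^2)$ given its predecessors. Facts (N1) and (N2) give $C^A_{jl}\le1/\operatorname{Var}(X_j\mid X_l)$ for $j\in A$ and $l\in\bar A\setminus j$. Hence $\|\Sigma_A^{-1}\|_{\rm op}\le128k^3/(\eta\sigma^2)$. In these units, the entries of $\Sigma_A'^{-1}$ differ from those of $\Sigma_A^{-1}$ by at most
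$$\frac{256\,\varepsilon'k^3}{\eta\sigma^2}\le\frac\eta2\cdot\frac{(\eta^2/k)^2}{s^2}.\tag{17}$$

Let $q$ be the regression vector of $X_1$ on $X_A$. Form $q^\circ$ by deleting its coordinates below $\eta^2/k$ and renormalizing. The deleted mass is at most $\eta^2$. So (7), (N3) and Cauchy–Schwarz give $\|q^\circ-q\|\le2\eta s$.

By (7) and (17), there is $s'^2=(1+O(\eta))s^2$ such that $-(\Sigma_A'^{-1})_{jl}\ge q_j^\circ q_l^\circ/s'^2$ for all distinct $j,l\in A$. Therefore the covariance with autorater block $\Sigma'_A$, regression coefficients $q^\circ_A$ and residual variance $s'^2$ is totally positive. Theorem 2 applies to it, and supplies $\nu$ and $\alpha$ with $\|\alpha\nu-q^\circ\|\le(\frac12+O(\eta))s$. It follows that
$$\operatorname{Var}(X_1-\alpha\nu^\top X_R)=s^2+\|\alpha\nu-q\|^2\le(\tfrac54+O(\eta))\sigma^2 .$$

Finally, use $\Sigma'$ in Step 3. This changes the value (1) of every plan by a factor within $1\pm\varepsilon'$. The proof of Theorem 3 now applies with $\delta/2$. $\blacksquare$

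**Proposition 5.** Build $\mathcal L$ from $\Sigma_R^0$. In Step 2, regress on $\nu^\top X_R$ together with the $r$ variables $L_R^\top\Sigma_R^{-1}X_R$.

The approximation error depends only on covariances. So we may write $X=X^0+L\Phi$, where $X^0$ and $\Phi$ are centered and uncorrelated, with covariances $\Sigma^0$ and $\mathrm{Id}$. Let $w^0$ and $\sigma_0^2\le\sigma^2$ be the regression parameters of $\Sigma^0$, and let $\alpha\nu$ be given by Theorem 2. For some $a\in\mathbb R^r$,
$$X_1-\alpha\nu^\top X_R-a^\top\Phi=(X_1^0-w^{0\top}X_R^0)+(w^0-\alpha\nu)^\top X_R^0 .$$
Project both sides onto the span of $X_R$. The first term on the right vanishes, and $\Phi$ projects to $L_R^\top\Sigma_R^{-1}X_R$. Hence
$$\|w-\alpha\nu-\Sigma_R^{-1}L_Ra\|^2\le(\tfrac14+O(\eta))\sigma^2.$$
The proof of Theorem 3 applies with dimension at most $r+2$ in place of $2$. $\blacksquare$

### B.5 Proof of Theorem 6

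Write $K=\Sigma_R^{-1}$. Since $w^\top Q^{-1}w=\max_y(2w^\top y-y^\top Qy)$, the minimax theorem turns (2) into
$$\mathcal V_B=\frac{\sigma^2}N+\max_y\Big\{2w^\top y-Ny^\top Ky-B\max_{I\in\mathcal I}\frac{y^\top\Sigma_I^\dagger y}{c_I}\Big\}.\tag{18}$$

**The case $\omega=1$.** Let $y$ be the maximizer for the singleton family, which is unique by strict concavity. Put $t^2=\max_iy_i^2/(c_i\Sigma_{ii})$. It suffices to prove $y^\top\Sigma_I^\dagger y\le t^2c_I$ for every $I$, because then $y$ has the same value in (18) for both families.

We have $w\ge0$, and $K$ has nonpositive off-diagonal entries. So replacing $y$ by $|y|$ does not lower the objective, and hence $y\ge0$.

Next fix $i$ and put $g_j=y_i\Sigma_{ij}/\Sigma_{ii}$. Since $\omega=1$,
$$g_j^2\le t^2c_i\rho_{ij}^2\Sigma_{jj}\le t^2c_j\Sigma_{jj}.$$
Let $u=(g-y)_+$ and $u'=(y-g)_+$. Then $u^\top Kg=0$, because $Kg$ is supported on $i$ and $u_i=0$. Also $u^\top Ku'\le0$, because the supports are disjoint. Writing $y=g-u+u'$, we get
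$$(y+u)^\top K(y+u)-y^\top Ky=-u^\top Ku+2u^\top Ku'\le0 .$$
Thus $y+u=\max(y,g)$ is at least as good as $y$ in all three terms of (18). By uniqueness $u=0$, that is,
$$y_j\ge y_i\Sigma_{ij}/\Sigma_{ii}\qquad\text{for all }i,j\in R.\tag{19}$$

Both (19) and the desired inequality are unchanged when $X$ and $y$ are rescaled together. So pass to network form, and put $y_0=\Sigma_{i0}=0$. By (N2), $\Sigma_{ij}/\Sigma_{ii}\in[0,1]$. Hence (19) gives $(y_i-y_j)_+^2\le y_i^2(1-\Sigma_{ij}/\Sigma_{ii})$. Charging each edge to its higher endpoint,
$$y^\top\Sigma_I^\dagger y=\sum_{i\in I}\sum_{j\in\bar I\setminus i}C^I_{ij}(y_i-y_j)_+^2\le\sum_{i\in I}\frac{y_i^2}{\Sigma_{ii}}\sum_{j\in\bar I\setminus i}C^I_{ij}(\Sigma_{ii}-\Sigma_{ij}).$$
The inner sum is $(\Sigma_I^{-1}\Sigma_I)_{ii}=1$, the identity underlying Foster's network theorem. The right side is therefore at most $t^2c_I$.

**General $\omega$.** Put $c_i'=\min_{j\in R}c_j/\rho_{ij}^2$, so that $c_i/\omega\le c_i'\le c_i$. Total positivity of $3\times3$ principal submatrices gives $\rho_{il}\ge\rho_{ij}\rho_{jl}$. Hence $\rho_{ij}^2c_i'\le c_j'$, and the first case applies to the costs $c'$. Therefore
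$$\mathcal V^{\rm sing}_{\omega B}(c)\le\mathcal V_B^{\rm sing}(c')=\mathcal V_B^{\rm all}(c')\le\mathcal V_B^{\rm all}(c).\qquad\blacksquare$$

**A condition on costs is needed.** Let $X_2,X_4,z,z'$ be independent standard Gaussians. Put $X_3=X_2+hz$ and $X_1=X_3+h^2z'$. Take $N=1$, $B=h^{-2}$ and $(c_2,c_3,c_4)=(h^2,1,h^{-2})$. Splitting the budget evenly between $\{2,3\}$ and $\{2\}$ gives variance $O(h^4)$. For the singletons together with $R$, the choice $y=(0,h^2/2,0)$ in (18) gives variance at least $h^2/2$. The ratio is unbounded as $h\to0$.
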